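# An $L^1$-optimal singular arc of order three in a circular restricted three-body problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the order of singular arcs in the $L^1$-minimization problem for a spacecraft in the spatial circular restricted three-body problem (CRTBP). Chen proved in Ref. [1] that the order is at least two, and asserted in the proof that it equals two. We show that the lower bound cannot be improved to an equality, even for global minimizers. For one mass ratio $\mu\approx0.0757$, there is a point at which hovering with constant mass is a singular extremal of local order three. For short fixed transfer times, and for every thrust bound above the hovering thrust, this extremal is the unique global minimizer between its endpoints. Two further results hold in the same setting. First, the singular arc can be followed directly by a maximum-thrust arc, without chattering and without loss of global optimality. Second, the least extra cost of replacing the singular arc by at most $N$ burn arcs lies between two positive multiples of $t_f^7N^{-6}$. The hovering point is obtained from a contraction argument with explicit constants.

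## 1 Introduction

A fuel-optimal trajectory need not consist of burn and coast arcs alone. It may also contain singular arcs, on which the thrust takes intermediate values. The order of such an arc determines which optimality test applies to it and how it can be joined to other arcs.

Robbins showed in Ref. [2] that singular arcs in a gravitational field have order at least two; see also Chen, Caillau and Chitour [3]. The chattering associated with order two was studied by Marchal [4] and by Zelikin and Borisov [5]. Necessary conditions in the presence of several attracting bodies were given by Park [6].

For the spatial CRTBP, Chen computed in Ref. [1] the coefficient $H_{10001}$ of the throttle in the fourth derivative of the switching function. Proposition 1 of that paper states that the order is at least two. Its proof, in the arXiv version, adds that $H_{10001}$ cannot vanish identically on a singular extremal, so that the order is exactly two.

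Later work has not, to our knowledge, settled this point. Morelli *et al.* [7] examine the zeros of the corresponding coefficient in the planar two-body problem. The sufficient conditions of Agrachev, Beschastnyi and Motta [8] for singular $L^1$-extremals concern order one, which does not occur here.

In this paper we construct a singular extremal with $H_{10001}\equiv0$ for one mass ratio $\mu\approx0.0757$. The spacecraft stays at an artificial equilibrium point, in the sense of Ref. [9], outside the plane of the primaries. We assume that the mass is constant, that the engine can exceed the hovering thrust, and that the fixed transfer time $t_f$ is small. We then prove the following.

1. The extremal has local order exactly three and is the unique global minimizer between its endpoints. The optimality also holds with variable mass.
2. Hovering followed by one maximum-thrust arc is likewise a unique global minimizer. Thus a junction with a singular arc in the CRTBP does not force chattering.
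3. Any control with at most $N$ burn arcs, and coast arcs otherwise, that has the endpoints of the hovering arc exceeds the minimum cost by at least $c\,t_f^7N^{-6}$. This rate is attained.

The second statement agrees with the parity rule of McDanell and Powers [10], which allows a jump of the control at an arc of odd order. That rule is only a necessary condition.

The main difficulty in proving optimality is that a cubic term of the cost has the same size as the second variation. A similar competition occurs in local controllability, where Beauchard and Marbach [11] treat it by Gagliardo–Nirenberg inequalities. Here the constants matter and the control variation is bounded on one side only, so we prove a one-sided inequality with explicit constants.

Sect. 2 fixes the notation. Sect. 3 gives two conditions under which hovering is a singular extremal of order three. Under the same conditions, global optimality is proved in Sect. 4 and the bounds for $N$ burn arcs in Sect. 5. In Sect. 6 the two conditions are verified for a CRTBP.

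## 2 Definitions and notations

We use the rotating frame $OXYZ$ and the non-dimensional units of Ref. [1]. The primaries $P_1$ and $P_2$ have masses $1-\mu$ and $\mu$, and positions $r_1=(-\mu,0,0)$ and $r_2=(1-\mu,0,0)$. The Euclidean norm is $|\cdot|$, the norm of $L^q(0,t_f)$ is $\|\cdot\|_q$, and $s_\pm=\max(\pm s,0)$.

### 2.1 Dynamics

For $r=(X,Y,Z)$, let
$$
\Omega(r)=\frac{X^2+Y^2}{2}+\frac{1-\mu}{|r-r_1|}+\frac{\mu}{|r-r_2|},\qquad g=\nabla\Omega,\qquad h(v)=(2v_Y,-2v_X,0).
$$
Outside the primaries the motion is governed by
$$
\ddot r=h(\dot r)+g(r)+u,\qquad u=\frac{\rho\,\tau_{\max}}{m}\,\omega,\qquad \dot m=-\beta m|u|. \tag{1}
$$
Here $\rho\in[0,1]$ is the throttle, $\omega$ is a unit vector, $\tau_{\max}$ is the thrust bound, and $\beta\ge0$ is a constant. In the constant mass model $\beta=0$, we write $w=\tau_{\max}/m$.

### 2.2 $L^1$-minimization problem

The final time $t_f$, the initial mass $m_0$, and the initial and final values of $(r,\dot r)$ are fixed. The final mass is free. The cost is $\int_0^{t_f}\rho\,dt$. Set
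$$
V(u)=\int_0^{t_f}|u|\,dt .
$$
The cost equals $V/w$ if $\beta=0$, and $m_0(1-e^{-\beta V})/(\beta\tau_{\max})$ if $\beta>0$. In both cases the problem is therefore to minimize $V$. Uniqueness of a minimizer refers to $u$, up to a null set.

## 3 Necessary conditions

In this section $\beta=0$.

### 3.1 Pontryagin Maximum Principle

Let $p_v$ be the adjoint of the velocity, and let $\lambda=wp_v^T$ be the primer vector. The normal extremals are the solutions of
$$
\ddot r=h(\dot r)+g(r)+\rho w\frac{\lambda}{|\lambda|},\qquad
\ddot\lambda=h(\dot\lambda)+dg(r)\lambda \tag{2}
$$
for which $\rho=1$ where the switching function $H_1=|\lambda|-1$ is positive, and $\rho=0$ where it is negative. An arc is singular if $H_1\equiv0$ on it.

The throttle first enters in
$$
\frac{d^4H_1}{dt^4}=H_{00001}+\rho H_{10001}.
$$
On a singular arc, $H_{10001}$ is a positive multiple of $d^3\Omega(r)(\lambda,\lambda,\lambda)$; see Ref. [1].

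**Definition 1** (Local order [12]). Differentiate $H_1$ along Eq. (2), treating $\rho$ as an input. A singular extremal has order $q$ if $\frac{\partial}{\partial\rho}\frac{d^kH_1}{dt^k}$ vanishes along it for $k<2q$ and is nonzero for $k=2q$.

This is a property of the extremal. It differs from the intrinsic order of the system, which is two because $H_{10001}$ is not the zero function.

### 3.2 Hovering solutions of order three

Let $r_*$ be a point of the $XZ$-plane outside the primaries. Given an angle $\psi$, define the orthonormal frame
$$
e_1=(-\sin\psi,0,\cos\psi),\qquad e_2=(\cos\psi,0,\sin\psi),\qquad e_3=(0,1,0).
$$
From now on, components of vectors refer to this frame. We write $\Omega_{ij\cdots}$ for the derivatives of $\Omega$ at $r_*$ in the directions $e_i,e_j,\dots$. Since $\Omega$ is even in $Y$, those with an odd number of indices $3$ vanish.

With $\alpha=2\sin\psi$ and $\gamma=2\cos\psi$, we have
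$$
h(v)=(-\alpha v_3,\ \gamma v_3,\ \alpha v_1-\gamma v_2). \tag{3}
$$
Define
$$
a=-\Omega_1,\qquad \kappa=\alpha\gamma\,\Omega_{112}-\tfrac12\alpha^2\,\Omega_{133},\qquad \chi=\tfrac16\Omega_{1111}.
$$

**Condition 1.** $a>0$ and $\Omega_2=\Omega_{11}=\Omega_{12}=\Omega_{111}=0$.

**Condition 2.** $\chi>0$ and $\kappa\ge0.64\,a\chi$.

Both conditions are assumed from here to the end of Sect. 5. They imply $\kappa>0$, and hence $\alpha\ne0$.

Condition 1 gives $g(r_*)=-ae_1$ and $dg(r_*)=\operatorname{diag}(0,\Omega_{22},\Omega_{33})$. Therefore, if $w>a$, then
$$
r\equiv r_*,\qquad \lambda\equiv e_1,\qquad \rho\equiv a/w\in(0,1)
$$
is a singular extremal. We call it the *hovering extremal*.

**Lemma 1.** *Fix $b\in\mathbb R$. The solution of Eq. (2) with $\rho w\equiv a+b$ and $(r,\dot r,\lambda,\dot\lambda)(0)=(r_*,0,e_1,0)$ satisfies*
$$
r=r_*+\tfrac12bt^2e_1+O(t^3),\qquad \lambda=e_1+O(t^4),\qquad
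|\lambda|-1=\frac{b(\kappa+9\chi b)}{360}\,t^6+O(t^7).
$$

*Proof.* The solution is analytic in $t$, so expansions may be differentiated. Put $\xi=r-r_*$ and $\zeta=\lambda-e_1$. Eq. (2) gives $\xi=\frac12bt^2e_1+O(t^3)$. Then $dg(r)e_1=O(t^2)$, whence $\zeta=O(t^4)$.

By Eq. (3), $\ddot\xi_3=\alpha bt+O(t^2)$ and $\ddot\xi_2=\gamma\dot\xi_3+O(t^3)$. Hence
$$
\xi_3=\tfrac16\alpha bt^3+O(t^4),\qquad \xi_2=\tfrac1{24}\alpha\gamma bt^4+O(t^5).
$$
Since $\Omega_{111}=0$, the equation for $\lambda$ reads
$$
\begin{aligned}
\ddot\zeta_1&=-\alpha\dot\zeta_3+\Omega_{112}\xi_2+3\chi\xi_1^2+O(t^5),\\
\ddot\zeta_2&=\Omega_{112}\xi_1+O(t^3),\\
\ddot\zeta_3&=\alpha\dot\zeta_1-\gamma\dot\zeta_2+\Omega_{133}\xi_3+O(t^4).
\end{aligned}
$$
The first two lines give $\dot\zeta_1=O(t^4)$ and $\dot\zeta_2=\frac16\Omega_{112}bt^3+O(t^4)$. The third then gives
$$
\dot\zeta_3=\tfrac1{24}(\alpha\Omega_{133}-\gamma\Omega_{112})\,bt^4+O(t^5).
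$$
Substituting into the first line, we obtain
$$
\ddot\zeta_1=\tfrac1{24}(2\kappa b+18\chi b^2)\,t^4+O(t^5).
$$
As $|\lambda|-1=\zeta_1+O(t^8)$, the lemma follows. ∎

**Proposition 1.** *Under Conditions 1 and 2, let $\beta=0$ and $w>a$. Then $H_{10001}\equiv0$ on the hovering extremal, and its order is exactly three.*

*Proof.* The throttle is constant on the extremal, so the partial derivatives in Definition 1 can be computed with constant inputs. Put $b=\rho w-a$. By Lemma 1, at the hovering state the first five derivatives of $H_1$ vanish for every $\rho$, and the sixth equals $2b(\kappa+9\chi b)$. The derivative of the latter with respect to $\rho$ at $b=0$ is $2\kappa w>0$. ∎

**Corollary 1.** *Under the same hypotheses, let $b=w-a$ and $0<t_1<t_f$. Follow the hovering extremal on $[0,t_1]$, and continue the solution of Eq. (2) with $\rho=1$ on $(t_1,t_f]$. If $t_f-t_1$ is small, the result is an extremal.*

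*Proof.* By Lemma 1, $H_1>0$ on $(t_1,t_f]$. ∎

**Remark 1.** No thrusting singular arc with $H_{10001}\equiv0$ exists when $\mu=0$. To see this, work in the inertial frame and let $c=\lambda\cdot r/|r|$. On a singular arc $|\dot\lambda|^2=(1-3c^2)/|r|^3$, and $H_{10001}$ is a positive multiple of $c(3-5c^2)$; see Ref. [3]. So $H_{10001}\equiv0$ forces $c\equiv0$.

Then $\ddot\lambda=-\lambda/|r|^3$, so $|\dot\lambda|$ and $|r|$ are constant. Consequently $|\dot r|^2=1/|r|$ is constant, which gives $|u|\,\lambda\cdot\dot r=0$. Differentiating $\lambda\cdot r=0$ twice gives $2\dot\lambda\cdot\dot r=-|u|$, and hence $\frac{d}{dt}(\lambda\cdot\dot r)=|u|/2$. Thus $(\lambda\cdot\dot r)^2$ is constant and $u=0$.

## 4 Sufficient conditions for global optimality

### 4.1 A one-sided interpolation inequality

**Lemma 2.** *Let $a>0$, $S\in W^{3,1}(0,T)$ and $s=\dot S$. Assume that $S(T)=s(T)=0$ and that $\ddot s\ge-a$ almost everywhere on $\{s>0\}$. Then*
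$$
\int_0^T s_+^3\le\frac{3a}5\int_0^TS^2+\frac15\int_0^Ts_-^3+C\Big(|S(0)|^{7/3}+|s(0)|^{7/2}+|\dot s(0)|^7\Big),
$$
*where $C$ depends only on $a$.*

*Proof.* Dividing $S$ by $a$, we may take $a=1$. Put $\ell=|S(0)|^{1/3}+|s(0)|^{1/2}+|\dot s(0)|$.

If $s(0)>0$, extend $S$ to the left as a $C^2$ function with $\ddot s=-1$, until $s$ vanishes. The added interval has length at most $C\ell$, and $|S|\le C\ell^3$ on it. So $\int S^2$ increases by at most $C\ell^7$, while $\int s_-^3$ is unchanged. We may thus assume that $s\le0$ and $|S|\le C\ell^3$ at the left endpoint.

Let $J$ be a component of $\{s>0\}$. Then $s$ vanishes at both ends of $J$. Define $L$ by $\int_Js=\frac23L^3$. On $(-L,L)$ consider $s_0(\sigma)=\frac12(L^2-\sigma^2)$, which has the same integral. Let $S_0$ be the primitive of $s_0$ with range $S(J)$. We claim that
$$
t\in J,\quad S(t)=S_0(\sigma)\quad\Longrightarrow\quad s(t)\le s_0(\sigma). \tag{4}
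$$

On $J$, the function $s$ lies above its tangent parabola at $t$ with second derivative $-1$. Let $t-x$ and $t+y$, with $x,y>0$, be the zeros of this parabola. They lie in the closure of $J$, and $s(t)=xy/2$. The integrals of $s$ over the parts of $J$ to the left and right of $t$ are therefore at least
$$
\tfrac12s(t)x+\tfrac1{12}x^3\qquad\text{and}\qquad \tfrac12s(t)y+\tfrac1{12}y^3 .
$$
For $s_0$ the same formulas hold with equality, with $x_0=L+\sigma$ and $y_0=L-\sigma$. If $s(t)>s_0(\sigma)$, then $x>x_0$ or $y>y_0$. One of the two integrals of $s$ would then exceed the corresponding integral of $s_0$. This contradicts $S(t)=S_0(\sigma)$ and proves Eq. (4).

Using $S$ as the variable of integration, Eq. (4) yields
$$
\int_Js^3\le\int_{-L}^Ls_0^3=\frac4{35}L^7,\qquad
\int_JS^2\ge\int_{-L}^LS_0^2\ge\int_{-L}^L\Big(\frac{L^2\sigma}2-\frac{\sigma^3}6\Big)^2d\sigma=\frac{34}{315}L^7 .
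$$
Since $S(J)$ has length $\frac23L^3$, we also have $\int_J|S|^{4/3}s\ge\frac67\,3^{-7/3}L^7$. Summing over the components gives
$$
\int_{\{s>0\}}S^2\ge\frac{17}{18}\int s_+^3,\qquad
\int|S|^{4/3}s_+\ge\frac56\,3^{-1/3}\int s_+^3 .
$$

The function $|S|^{4/3}s$ is the derivative of $\frac37S|S|^{4/3}$. Hence
$$
\int|S|^{4/3}s_-\ge\int|S|^{4/3}s_+-C\ell^7.
$$
On $\{s<0\}$, the inequality of arithmetic and geometric means gives
$$
\tfrac35S^2+\tfrac15s_-^3\ge3\,(0.018)^{1/3}|S|^{4/3}s_-.
$$
Altogether,
$$
\frac35\int S^2+\frac15\int s_-^3\ge\Big(\frac{17}{30}+\frac52(0.006)^{1/3}\Big)\int s_+^3-C\ell^7 .
$$
The factor in parentheses exceeds $1$, because $(0.006)^{1/3}>0.18$. ∎

### 4.2 Comparison with arbitrary trajectories

Write $T=t_f$. Fix $b>0$, let $0<t_1\le T$, and put $\theta=(t-t_1)_+$. Let $(\bar r,\lambda,\bar u)$ be the extremal of Corollary 1 with $w=a+b$. For $t_1=T$ it is understood to be the hovering extremal. For small $T$, we have $|\lambda|\ge1$ throughout.

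A *competitor* is a control $u\in L^1$ such that:

- its trajectory $r$ has the same position and velocity as $\bar r$ at times $0$ and $T$;
- $|u|\le a+b$ on $(t_1,T)$.

No bound is imposed on $(0,t_1)$.

Given a competitor, define $S$ and $s=\dot S$ by
$$
\ddot s=|u|-|\bar u|,\qquad S(T)=s(T)=\dot s(T)=0,
$$
and set
$$
E=\int_0^T\big(|\lambda||u|-\lambda\cdot u\big)\ge0,\qquad
D^2=E+\int_0^T\big(S^2+|s|^3+\theta^4|s|\big).
$$
On $(0,t_1)$ we have $\ddot s\ge-a$. On $(t_1,T)$ we have $\ddot s\le0$, and hence $s\le0$. Integration by parts and the Cauchy–Schwarz inequality give, respectively,
$$
\int\theta^6|\ddot s|=30\int\theta^4|s|,\qquad \int\theta^2s^2\le D^2 . \tag{5}
$$

**Proposition 2.** *Under Conditions 1 and 2, for each $b>0$ there are $T_0,c,C>0$ with the following property. If $0<t_1\le T\le T_0$, then every competitor with $V(u)\le2V(\bar u)$ satisfies*
$$
cD^2\le V(u)-V(\bar u)\le CD^2 .
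$$

*Proof.* All constants below are independent of $t_1$, $T$ and $u$.

*Step 1: an exact identity.* Since $h(v)\cdot v=0$, we have $\frac d{dt}|\dot r|\le|g(r)|+|u|$. As long as $r$ stays in a fixed small ball around $r_*$, this gives $|\dot r|\le CT$ and $|r-r_*|\le CT^2$. So for small $T$ it never leaves that ball.

Put $\xi=r-\bar r$. Since also $\|\ddot s\|_1\le CT$, we have
$$
|\xi|+|s|\le CT^2,\qquad |\dot s|\le CT,\qquad |S|\le CT^3. \tag{6}
$$
Let $R=g(\bar r+\xi)-g(\bar r)-dg(\bar r)\xi$, so that
$$
u-\bar u=\ddot\xi-h(\dot\xi)-dg(\bar r)\xi-R.
$$
Both $\xi$ and $\dot\xi$ vanish at $0$ and $T$. Integration by parts and Eq. (2) therefore give $\int\lambda\cdot(u-\bar u)=-\int\lambda\cdot R$. Using $\lambda\cdot\bar u=|\lambda||\bar u|$, we obtain
$$
V(u)-V(\bar u)=E+\int(|\lambda|-1)(|\bar u|-|u|)-\int\lambda\cdot R. \tag{7}
$$
By Lemma 1 and Eq. (5), the middle term equals
$$
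\Big(\frac{b\kappa}{12}+\frac34\chi b^2\Big)\int\theta^4|s|+O(TD^2). \tag{8}
$$

*Step 2: $S$ determines $\xi$ up to small errors.* Put
$$
\eta=|\xi_2|+|\xi_3|,\qquad Q^2=\int\big(\eta^2+\theta^2\xi_1^2+|\xi_1|^3\big),\qquad \Lambda=Q+D.
$$
By Eq. (6), $\|\xi_1^2\|_2\le CTQ$ and $\|s^2\|_2\le CTD$.

Let $\hat\lambda=\lambda/|\lambda|$. Then $\ddot\xi=h(\dot\xi)+\ddot s\,e_1+f$, where
$$
f=\big(g(r)-g(\bar r)\big)+\big(u-|u|\hat\lambda\big)+\ddot s\,(\hat\lambda-e_1).
$$
We estimate the three terms in $L^1$.

- Since $dg(r_*)e_1=0$, the first is at most $C(\eta+\theta^2|\xi_1|+\xi_1^2)$ pointwise. Its norm is at most $CT^{1/2}Q$.
- The square of the second is $2|u|(|u|-\hat\lambda\cdot u)$. Its norm is at most $(2V(u)E)^{1/2}\le CT^{1/2}D$.
- The norm of the third is at most $C\int\theta^4|\ddot s|\le C(\int\theta^6|\ddot s|)^{1/2}(\int\theta^2|\ddot s|)^{1/2}\le CT^{3/2}D$.

Integrating backward from $T$, we get
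$$
\dot\xi=h(\xi)+\dot s\,e_1+F,\qquad \|F\|_\infty\le CT^{1/2}\Lambda.
$$
By Eq. (3), this means
$$
\frac d{dt}(\xi_1-s)=-\alpha\xi_3+F_1,\qquad
\dot\xi_2=\gamma\xi_3+F_2,\qquad
\frac d{dt}(\xi_3-\alpha S)=\alpha(\xi_1-s)-\gamma\xi_2+F_3 .
$$
Integrate these equations backward in the order written, using $\|\xi_3\|_1\le T^{1/2}Q$. On $[0,T]$ we obtain
$$
|\xi_1-s|+|\xi_2|+|\xi_3-\alpha S|+|\dot\xi_2-\alpha\gamma S|\le CT^{1/2}\Lambda. \tag{9}
$$

Eqs. (5), (6) and (9) imply $Q^2\le CD^2+CT^2\Lambda^2$. Hence $\Lambda\le CD$ for small $T$, and the left side of Eq. (9) has $L^2$-norm at most $CTD$.

Finally, evaluate at $t=0$, where $\xi=\dot\xi=0$. Since $\alpha\neq0$ and $\dot s(0)=-F_1(0)$,
$$
|S(0)|+|s(0)|+|\dot s(0)|\le CT^{1/2}D. \tag{10}
$$

*Step 3: expansion of the cost.* Taylor's formula gives
$$
\lambda\cdot R=\tfrac12d^3\Omega(\bar r)(\lambda,\xi,\xi)+\tfrac16d^4\Omega(\bar r)(\lambda,\xi,\xi,\xi)+O(|\xi|^4).
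$$
Insert $\bar r=r_*+\frac12b\theta^2e_1+O(\theta^3)$ and $\lambda=e_1+O(\theta^4)$. Using $\Omega_{111}=0$ and Eq. (6), we find
$$
\lambda\cdot R=\Omega_{112}\xi_1\xi_2+\tfrac12\Omega_{133}\xi_3^2+\tfrac32\chi b\theta^2\xi_1^2+\chi\xi_1^3+R_0,
$$
where
$$
|R_0|\le C\Big(\xi_2^2+T^2\eta^2+(\theta^2|\xi_1|+\xi_1^2)\eta+\theta^3\xi_1^2+T^2|\xi_1|^3\Big).
$$
By Step 2, $\int|R_0|\le CTD^2$.

Step 2 also allows us to replace $\xi_1$ by $s$, and $\xi_3$ by $\alpha S$, in the integrals of the four main terms, with errors $O(TD^2)$. For the cubic term this follows from $|\xi_1^3-s^3|\le2(\xi_1^2+s^2)|\xi_1-s|$. Moreover, $\xi_2$ vanishes at both ends, so
$$
\int s\,\xi_2=-\int S\dot\xi_2=-\alpha\gamma\int S^2+O(TD^2).
$$
Together with Eqs. (7) and (8), this gives
$$
\begin{aligned}
V(u)-V(\bar u)={}&E+\kappa\int S^2-\chi\int s^3-\frac32\chi b\int\theta^2s^2\\
&+\Big(\frac{b\kappa}{12}+\frac34\chi b^2\Big)\int\theta^4|s|+O(TD^2).
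\end{aligned}\tag{11}
$$
The upper bound in the proposition follows.

*Step 4: the lower bound.* Where $\theta>0$ we have $|s|=s_-$. Hence, on all of $[0,T]$,
$$
\tfrac34b^2\theta^4|s|-\tfrac32b\theta^2s^2+\tfrac34s_-^3=\tfrac34s_-\big(b\theta^2-s_-\big)^2\ge0 .
$$
By Eq. (11) and Condition 2,
$$
V(u)-V(\bar u)\ge E+\frac{b\kappa}{12}\int\theta^4|s|+\chi\int\Big(0.64\,aS^2-s_+^3+\tfrac14s_-^3\Big)-CTD^2 .
$$
Lemma 2 applies, because $\{s>0\}\subset[0,t_1]$. Its boundary term is at most $CTD^2$, by Eqs. (6) and (10). Multiplying its conclusion by $1.05$, we get
$$
1.05\int s_+^3\le0.63\,a\int S^2+0.21\int s_-^3+CTD^2 .
$$
Consequently,
$$
V(u)-V(\bar u)\ge E+\frac{b\kappa}{12}\int\theta^4|s|+\chi\int\big(0.01\,aS^2+0.04\,|s|^3\big)-CTD^2 .
$$
For small $T$ this is at least $cD^2$. ∎

### 4.3 Optimality of the singular arc and of the junction

If $D=0$, then $|u|=|\bar u|$ and $E=0$, so $u=\bar u$. Proposition 2 therefore gives $V(u)>V(\bar u)$ for every competitor $u\ne\bar u$. The case $V(u)>2V(\bar u)$ is trivial.

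**Theorem 1.** *Under Conditions 1 and 2, there is $T_*>0$, independent of $\beta$, $m_0$ and $\tau_{\max}$, with the following property. Let $t_f\le T_*$, $\beta\ge0$ and $\tau_{\max}>am_0$, and assume that the spacecraft carries enough fuel to hover for time $t_f$. Then $u\equiv ae_1$ is the unique global minimizer from $(r_*,0)$ to $(r_*,0)$ in time $t_f$.*

*Proof.* Hovering is admissible, since the mass does not increase. Apply Proposition 2 with $t_1=t_f$ and, say, $b=1$. In this case every integrable control with the given endpoints is a competitor. ∎

**Theorem 2.** *Under Conditions 1 and 2, let $\beta=0$ and $w>a$. There is $T_w>0$ such that, for $0<t_1<t_f\le T_w$, the extremal of Corollary 1 is the unique global minimizer between its endpoints in time $t_f$. Its throttle has exactly one discontinuity, a jump from $a/w$ to $1$ at $t_1$.*

*Proof.* Apply Proposition 2 with $b=w-a$. Every admissible control with the given endpoints is a competitor. ∎

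## 5 The cost of finitely many burn arcs

Let $\beta=0$ and $w>a$. Consider the controls that steer $(r_*,0)$ to itself in time $t_f$, with $\rho=1$ on at most $N$ intervals and $\rho=0$ elsewhere. The thrust direction is unrestricted. Let $V_N$ be the infimum of $V$ over these controls.

**Theorem 3.** *Under Conditions 1 and 2, with $\beta=0$ and $w>a$, there are $c,C,T_w'>0$ such that*
$$
c\,\frac{t_f^7}{N^6}\le V_N-at_f\le C\,\frac{t_f^7}{N^6}\qquad\text{for all }N\ge2\text{ and }t_f\le T_w'.
$$

*Proof.* We use Proposition 2 with the hovering extremal as reference, and take $T_w'\le1$.

*Lower bound.* Let $a'=\min\{2a,(a+w)/2\}$. If $V(u)>a't_f$, the bound is immediate.

Otherwise the coast arcs, of which there are at most $N+1$, have total length at least $(1-a'/w)t_f$. On a coast arc $J$, the function $S$ is a cubic polynomial with leading coefficient $-a/6$. By scaling, $\int_JS^2\ge c|J|^7$. Convexity of the seventh power gives
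$$
D^2\ge c\,t_f^7(N+1)^{-6},
$$
and Proposition 2 concludes.

*Upper bound.* We first construct a return to $(r_*,0)$ with two burn arcs on a short interval $[-\ell,\ell]$. Use the scaled time $\sigma=t/\ell$. Put $\rho_0=a/w$, and define $d>0$ by $3d^2+\rho_0^2/4=1$. Then $\rho_0/2<d<1-\rho_0/2$.

Given vectors $I_\pm$ near $ae_1$, let $u=wI_\pm/|I_\pm|$ on the $\sigma$-interval of length $|I_\pm|/w$ centred at $\pm d$. Let $u=0$ elsewhere. The scaled displacement $z=(r-r_*)/\ell^2$ solves
$$
z''=\ell h(z')+g(r_*+\ell^2z)+u,\qquad z(-1)=z'(-1)=0 .
$$
The map $G(\ell,I_-,I_+)=(z(1),z'(1))$ is smooth near $(0,ae_1,ae_1)$, and
$$
G(0,I_-,I_+)=\big((1+d)I_-+(1-d)I_+-2ae_1,\ \ I_-+I_+-2ae_1\big).
$$
This is an invertible affine map which vanishes at $I_\pm=ae_1$.

For $I_\pm=ae_1$, symmetry and the choice of $d$ give
$$
\int_{-1}^1\sigma^k(u-ae_1)\,d\sigma=0\qquad(k=0,1,2,3).
$$
In the original time, $\xi=r-r_*$ is $O(\ell^2)$, so
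$$
\ddot\xi=h(\dot\xi)+dg(r_*)\xi+(u-ae_1)+O(\ell^4).
$$
Variation of constants and the four vanishing moments show that $\xi(\ell)$ and $\dot\xi(\ell)$ are $O(\ell^5)$. Thus $G(\ell,ae_1,ae_1)=O(\ell^3)$. The implicit function theorem now provides $I_\pm=ae_1+O(\ell^3)$ with $G=0$.

For this control, $E=O(\ell^7)$, $S=O(\ell^3)$ and $s=O(\ell^2)$. Hence $D^2=O(\ell^7)$, and Proposition 2 gives $V\le2a\ell+C\ell^7$.

Concatenate $n=\lfloor N/2\rfloor$ copies with $\ell=t_f/(2n)$. The total excess is at most $Cn\ell^7\le C't_f^7N^{-6}$. ∎

## 6 Computation of a hovering point

It remains to show that the two conditions can be met.

**Theorem 4.** *There are $\mu$, $r_*$ and $\psi$ satisfying Conditions 1 and 2, with*
$$
|\mu-0.0757|<10^{-4},\qquad 0.648<a<0.650 .
$$
*In the frame $OXYZ$, the point $r_*$ is within $10^{-3}$ of $(0.820,\,0,\,0.775)$. Its distance from the centre of each primary exceeds $0.78$, so it is admissible whenever their radii are at most $0.78$.*

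*Proof.* Let $\psi^0=\arctan0.611043$, and let $e_1^0,e_2^0$ be the corresponding vectors. For $y$ in the cube $K=\{y\in\mathbb R^4:|y|_\infty\le3\cdot10^{-5}\}$, put
$$
\begin{gathered}
r_*-r_1=(0.895966,\,0,\,0.774658)+y_1e_1^0+y_2e_2^0,\\
\psi=\psi^0+y_3,\qquad \mu=0.0756886+y_4,
\end{gathered}
$$
where the numerical vector is given in the frame $OXYZ$. We seek a zero in $K$ of
$$
\Phi(y)=(\Omega_2,\Omega_{11},\Omega_{12},\Omega_{111}).
$$

*Values at $y=0$.* For either primary, write $r_*-r_i=Ae_1+Be_2$, $R=|r_*-r_i|$ and $c=A/R$. Here $\sin\psi^0\approx0.52140769$ and $\cos\psi^0\approx0.85330769$. Also
$$
(A,B)\approx(0.19385807,\,1.16844732)\ \text{ for }P_1,\qquad (A,B)\approx(0.71526576,\,0.31513963)\ \text{ for }P_2 .
$$
With $X=0.8202774$, the centrifugal term contributes
$$
-X\sin\psi,\quad X\cos\psi,\quad \sin^2\psi,\quad -\sin\psi\cos\psi,\quad \cos^2\psi
$$
to $\Omega_1,\Omega_2,\Omega_{11},\Omega_{12},\Omega_{22}$, respectively. Direct evaluation gives the table below. Each entry is accurate to one unit in its last place.

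| Indices | Derivative of $1/R$ | For $P_1$ | For $P_2$ | Derivative of $\Omega$ |
|---|---|---|---|---|
| 1 | $-A/R^3$ | $-0.11667$ | $-1.49793$ | $-0.64892$ |
| 2 | $-B/R^3$ | $-0.7032217$ | $-0.659977$ | $0.0000005$ |
| 11 | $(3c^2-1)/R^3$ | $-0.5534745$ | $3.167132$ | $-0.0000010$ |
| 12 | $3AB/R^5$ | $0.2915319$ | $2.318111$ | $-0.0000003$ |
| 22 | $(2-3c^2)/R^3$ | $1.15532$ | $-1.07290$ | $1.71480$ |
| 111 | $3A(3-5c^2)/R^5$ | $0.7150913$ | $-8.732703$ | $0.0000009$ |
| 112 | $3B(1-5c^2)/R^5$ | $1.30241$ | $-10.32937$ | $0.42202$ |
| 122 | $3A(5c^2-4)/R^5$ | $-0.96459$ | $1.37688$ | $-0.78737$ |
| 133 | $3A/R^5$ | $0.24950$ | $7.35582$ | $0.78737$ |
| 1111 | $3(35c^4-30c^2+3)/R^5$ | $2.8591$ | $24.9121$ | $4.5283$ |
| 1112 | $15AB(7c^2-3)/R^7$ | $-2.9224$ | $54.2999$ | $1.4087$ |

In particular, $|\Phi(0)|_\infty<3\cdot10^{-6}$.

Let $\Delta_I$ denote the entry for $P_2$ minus the entry for $P_1$ in row $I$. Since $\partial_\psi e_1=-e_2$ and $\partial_\psi e_2=e_1$,
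$$
d\Phi=\begin{pmatrix}
\Omega_{12}&\Omega_{22}&\Omega_1&\Delta_2-\cos\psi\\
\Omega_{111}&\Omega_{112}&-2\Omega_{12}&\Delta_{11}\\
\Omega_{112}&\Omega_{122}&\Omega_{11}-\Omega_{22}&\Delta_{12}\\
\Omega_{1111}&\Omega_{1112}&-3\Omega_{112}&\Delta_{111}
\end{pmatrix}.
$$
In the operator norm associated with $|\cdot|_\infty$, the matrix $d\Phi(0)$ is therefore within $0.02$ of
$$
\mathsf A=\begin{pmatrix}
0&1.71&-0.65&-0.81\\
0&0.42&0&3.72\\
0.42&-0.79&-1.71&2.03\\
4.53&1.41&-1.27&-9.45
\end{pmatrix}.
$$

Suppose that $|\mathsf Ay|_\infty\le1$, and let $\nu=\max_{i\le3}|y_i|$. The second row gives $|y_4|\le0.27+0.113\,\nu$. The fourth, first and third rows then bound $|y_1|$, $|y_2|$ and $|y_3|$, respectively, by $0.906+0.842\,\nu$. Hence $\nu<6$. So $\mathsf A$ is invertible and $\|\mathsf A^{-1}\|\le6$.

*Bounds on $K$.* By the Legendre expansion, the $k$-th derivative of $1/R$ along any unit vector is at most $k!/R^{k+1}$ in absolute value. The same bound holds for mixed derivatives. Indeed, by Banach's theorem [13], a symmetric multilinear form on a Euclidean space attains its norm on the diagonal.

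On $K$ the two distances exceed $1.18$ and $0.78$, and $0.075<\mu<0.076$. Consequently
$$
\|d^k\Omega\|\le M_k,\quad (M_1,\dots,M_5)=(2,3,5,20,100),\qquad \|\partial_\mu d^k\Omega\|\le4\,k!\quad(1\le k\le4).
$$
Here $\partial_\mu$ is taken at fixed $r_*-r_1$, and $d^k\Omega$ is affine in $\mu$.

Regard a $k$-th derivative $\Omega_{i_1\cdots i_k}$ as a function of $y$. Its differential has norm at most
$$
\sqrt2M_{k+1}+kM_k+4\,k!, \tag{12}
$$
which is less than $11$, $68$ and $320$ for $k=1$, $3$ and $4$, respectively. For $k\le3$, its second differential has norm at most
$$
2M_{k+2}+2\sqrt2\,kM_{k+1}+k^2M_k+8\sqrt2\,(k+1)!+8k\,k!<1000 .
$$
Thus $\|d\Phi-\mathsf A\|\le0.05$ on $K$.

*Existence of the zero.* The map $y\mapsto y-\mathsf A^{-1}\Phi(y)$ has Lipschitz constant at most $0.3$ on $K$. It moves the origin by at most $1.8\cdot10^{-5}$. It is therefore a contraction of $K$ into itself, and its fixed point is a zero of $\Phi$.

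*The inequalities.* At this zero, the table and Eq. (12) give
$$
0.648<a<0.650,\qquad \Omega_{112}>0.4199,\qquad 0<\Omega_{133}<0.7895,\qquad 0.75<\chi<0.757 .
$$
Also $\alpha\gamma=2\sin2\psi>1.779$ and $\alpha^2/2=2\sin^2\psi<0.544$. Hence
$$
\kappa>1.779\cdot0.4199-0.544\cdot0.7895>0.317>0.64\cdot0.650\cdot0.757>0.64\,a\chi .
$$
Both conditions hold. ∎

## 7 Conclusions

The lower bound of two for the order of singular extremals in the spatial CRTBP cannot be turned into an equality. For one mass ratio near $0.0757$, and for any thrust bound above the hovering thrust, the constant mass model has a hovering extremal of local order three.

Over short fixed times this extremal is the unique global minimizer, and it can be joined optimally to a maximum-thrust arc by a single jump. Replacing it by at most $N$ burn arcs costs, at best, an extra amount of exact order $t_f^7N^{-6}$. An analysis of three-body minimizers that is to hold for all mass ratios therefore cannot assume $H_{10001}\neq0$ on singular arcs, nor chattering at their junctions.

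We do not know whether order three occurs for the Earth–Moon mass ratio or in the planar problem, or whether any higher order occurs.
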